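\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\tp}{\tilde p}
\newcommand{\CL}{C_{\mathrm{LSI}}}

\title{Stochasticity in Diffusion Sampling without Log-Sobolev Inequalities:\\
Sharp KL Divergence Bounds for Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noise injected by a diffusion sampler, whose intensity is a free parameter $\gamma$, corrects errors made earlier in sampling. Schaeffer, Rosa and Valle quantified this by a Kullback-Leibler (KL) divergence bound whose decay rate is set by the log-Sobolev constants of the noised data. These constants are large for multimodal data and infinite for heavy-tailed data. We prove a version of their bound that needs no assumption on the data. It controls the part of the KL divergence that can be removed by transporting the samples at cost $|x-y|^2/2r$. For this part, and constant $\gamma$, their inequality holds with the log-Sobolev constant at noise variance $t$ capped at $\max(1,\gamma^2)(r+t)$. The case $r=\infty$ is the original inequality. For finite $r$, errors are forgotten at a polynomial rate with exponent $\min(\gamma,1/\gamma)$, in every dimension, and analytical examples show that this exponent is optimal for every $\gamma>0$. We deduce bounds on the full divergence for mixtures and for data of low intrinsic dimension, at noise levels where log-Sobolev inequalities give essentially no decay.
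\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A score-based diffusion model produces samples by reversing a process that gradually adds Gaussian noise to the data \cite{song,karras}. The reversal is not unique: any amount of fresh noise may be injected, provided the drift is adjusted to match. All choices agree when the score and the starting distribution are exact, but they propagate errors differently. We ask which errors the injected noise corrects, and how fast, when nothing is known about the data.

Let $p_0$ be a probability measure on $\R^n$ and let $p_t=p_0*\N(0,tI)$. Every forward equation $dX_t=a(t)X_t\,dt+g(t)\,dW_t$ reduces to this case by rescaling space and using the noise variance as the clock. Given a prior $\tp_T$, an approximate score $s_\theta(\cdot,t)=\nabla\log p_t+\epsilon_t$ and a stochasticity function $\gamma$, the sampler is
\begin{equation}\label{sampler}
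 d\tilde X_\tau=\frac{1+\gamma(t)}{2}\,s_\theta(\tilde X_\tau,t)\,d\tau+\sqrt{\gamma(t)}\,dW_\tau,
 \qquad t=T-\tau,\qquad \tilde X_0\sim\tp_T .
\end{equation}
We index laws by the noise level, so $\tp_t$ is the law of $\tilde X_{T-t}$ and $\tp_0$ is the output. We write $H(q|p)=\int\log(dq/dp)\,dq$, and $\|\cdot\|$ denotes the $L^2(\tp_t)$ norm of a vector field at level $t$. We study the errors due to the prior and to the score, and leave discretization aside.

Our starting point is the main estimate of Schaeffer, Rosa and Valle \cite[Theorem 2]{SRV}. In its explicit form it states that, for $0<\delta\le\gamma$,
\begin{equation}\label{old}
 H(\tp_0|p_0)\le e^{-\int_0^T\alpha}H(\tp_T|p_T)
 +\int_0^T\frac{(1+\gamma)^2}{8\delta}\,\|\epsilon_t\|^2\,e^{-\int_0^t\alpha}\,dt,
 \qquad \alpha(t)=\frac{\gamma-\delta}{\CL(t)},
\end{equation}
where $\CL(t)$ is the constant in the log-Sobolev inequality (LSI) for $p_t$. This constant is at least the largest variance of the data, and it is infinite unless the data are sub-Gaussian. For two atoms at distance $2R$ it grows exponentially in $R^2/t$ \cite[Remark 3]{CCN}. Thus \eqref{old} certifies little correction once the noise is smaller than the spread of the data. Remark 3.3 of \cite{SRV} points out this weakness, and reports decay rates that appear insensitive to the available LSI constants.

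The full divergence cannot decay at a rate independent of the data, since weak noise does not repair the weights of distant modes. To set such errors apart, for $r>0$ and $H(q|p)<\infty$ we define the \emph{KL divergence at scale $r$},
\begin{equation}\label{Hr}
 H_r(q|p):=H(q|p)-\inf_\nu\Big\{H(\nu|p)+\frac{1}{2r}\W^2(q,\nu)\Big\}.
\end{equation}
The infimum is over probability measures, and $\W$ is the quadratic Wasserstein distance. So $H_r$ is the largest net reduction of the divergence that can be bought by moving the samples. It increases to $H_\infty:=H$ as $r\to\infty$.

In Section \ref{sec:exact} we treat exact scores. If $\kappa\le\gamma(t)\le1/\kappa$, Theorem \ref{thm:exact} gives
\[
 H_r(\tp_0|p_0)\le\Big(\frac{r}{r+T}\Big)^{\kappa}H(\tp_T|p_T)
\]
for every data distribution and every $r$. Section \ref{sec:approx} contains the main result, Theorem \ref{thm:main}, which adds score errors:
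\[
 H_r(\tp_0|p_0)\le\Big(\frac{r}{r+T}\Big)^{\kappa-\delta}H(\tp_T|p_T)
 +\frac{(1+\kappa)^2}{8\delta}\int_0^T\Big(\frac{r}{r+t}\Big)^{\kappa-\delta}\|\epsilon_t\|^2\,dt .
\]
For constant $\gamma$ and $\delta$, it follows that \eqref{old} holds for $H_r$ with $\CL(t)$ replaced by
\[
 \min\big\{\CL(t),\ \max(1,\gamma^2)(r+t)\big\}
\]
and no other change (Corollary \ref{cor:cap}). The bound \eqref{old} is the member $r=\infty$ of this family.

Section \ref{sec:full} returns to the full divergence. For a mixture, the error within the components is controlled by their own functional inequalities, however far apart they are. For two equally weighted components with LSI constant $C$ and means at distance $2R$, score errors made at levels $C\ll t\ll R^2$ contribute little to $H(\tp_0|p_0)$. No choice of constants in \eqref{old} shows this.

Finally, Section \ref{sec:examples} proves that Theorem \ref{thm:exact} is optimal within a factor $4$, for all $r$, all $T$ and all constant $\gamma$. The exponent valid for all data is therefore exactly $\min(\gamma,1/\gamma)$. Unlike the rate in \eqref{old}, it is largest at $\gamma=1$.

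\subsection{Related work}

Contraction under an LSI was shown in \cite{nie} for exact scores and $\gamma=1$, and in \cite{YW} for score errors with an exponential moment. The role of the time at which an error is made was studied in \cite{cao}, for small errors and the two extremes $\gamma=0$ and $\gamma\to\infty$. Dupuis et al.\ \cite{dupuis} obtain decaying weights for the opposite divergence $H(p_0|\tp_0)$ from an LSI for the generated laws, which they derive from regularity conditions on the network. Strasman et al.\ \cite{strasman} prove forgetting in weighted total variation when the score of the data is dissipative.

Two recent works are closest to ours in aim. Chen, Jiang and Wang \cite{CJW} show that the relative Fisher information contracts along the exact reverse SDE, while the masses of separated modes can stay wrong. Giapitzakis, Moitra, Risteski and Rohatgi \cite{GMRR} show, for $\gamma=1$, that errors accumulate less in bounded statistics satisfying a Poincar\'e-type condition, such as statistics that do not distinguish the components of a mixture. Their bound keeps a second-order term that grows with the horizon. It has the advantage of measuring the score error in $L^2(p_t)$, whereas we use $L^2(\tp_t)$, as \eqref{old} does.

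Our proof borrows several ideas. The infimum in \eqref{Hr} is the Moreau-Yosida envelope behind the scheme of Jordan, Kinderlehrer and Otto \cite{JKO}. Bounding entropy by the energy of a drift goes back to F\"ollmer \cite{follmer,lehec}. Steering one process onto another is the coupling by change of measure of \cite{ATW}. The self-improvement step is a one-sided relative of Gehring's lemma \cite{gehring}, whose sharp one-dimensional exponent was found in \cite{DS}, and of the regularity theory of quasi-minima \cite{GG}.

To our knowledge, what is new here is a KL bound that discounts both prior and score errors for arbitrary data, together with the identification of its optimal exponent for every $\gamma$.

\section{Background}\label{sec:background}

This section fixes the assumptions and collects the tools we need. Lemmas \ref{lem:entropy} and \ref{lem:scale} are proved in Appendix \ref{app}.

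\subsection{Reverse-time formula}

The data distribution $p_0$ is arbitrary. In the variable $t$, the Fokker-Planck equation of \eqref{sampler} is
\begin{equation}\label{fp}
 \partial_t\tp=\frac{1+\gamma}{2}\,\nabla\cdot(s_\theta\,\tp)-\frac{\gamma}{2}\,\Delta\tp .
\end{equation}
We assume the following throughout.
\begin{itemize}
\item[(A1)] The function $\gamma$ is piecewise continuous, and $\kappa\le\gamma\le1/\kappa$ for some $\kappa\in(0,1]$.
\item[(A2)] The probability measures $\tp_t$ are weakly continuous on $[0,T]$, and have densities that are continuous in $L^1$ on $(0,T]$. Away from finitely many times, $s_\theta$ and $\nabla s_\theta$ are continuous and $\tp$ is a positive $C^{2,1}$ solution of \eqref{fp}.
\item[(A3)] Both $H(\tp_T|p_T)$ and $\int_0^T\|\epsilon_t\|^2dt$ are finite.
\end{itemize}
The Gaussian bounds and growth conditions of \cite{SRV} are not needed, and (A3) only says that our bounds are finite. Results are stated for the output at $t=0$. Stopping at a level $t>0$ is the special case with data $p_t$ and horizon $T-t$.

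From now on, write $H(t)=H(\tp_t|p_t)$ and $a_t=\nabla\log(\tp_t/p_t)$. The next formula is that of \cite[Proposition 3.2]{SRV}, under weaker hypotheses.

\begin{lemma}\label{lem:entropy}
The function $H$ is finite on $[0,T]$ and absolutely continuous on $(0,T]$, and $H(0)\le H(0+)$. Moreover, $\int_0^T\|a_t\|^2dt<\infty$ and, for almost every $t$,
\begin{equation}\label{Hprime}
 H'(t)=\frac{\gamma}{2}\|a_t\|^2-\frac{1+\gamma}{2}\,E_{\tp_t}[\epsilon_t\cdot a_t].
\end{equation}
\end{lemma}

We also use two published results. The first is the superposition principle. The second follows from \cite[Proposition 1]{lehec} by conditioning on $Y$ and applying the chain rule and the data processing inequality.

\begin{lemma}[{\cite[Theorem 2.5]{trevisan}}]\label{lem:super}
Let $(q_t)_{0\le t\le T}$ be a weakly continuous curve of probability measures solving $\partial_tq=\frac12\Delta q-\nabla\cdot(vq)$ in distributions, with $\int_0^T\!\int|v_t|\,dq_t\,dt<\infty$. Then some filtered probability space carries a Brownian motion $B$ and an adapted process $X$ such that $X_t\sim q_t$ for all $t$ and $X_t=X_0+\int_0^tv_s(X_s)\,ds+B_t$.
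\end{lemma}

\begin{lemma}[\cite{follmer,lehec}]\label{lem:follmer}
Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)$, let $Y\sim\nu$ be $\mathcal F_0$-measurable, and let $\hat v$ be progressively measurable with $E\int_0^u|\hat v_t|^2dt<\infty$. The law $q$ of $Y+\int_0^u\hat v_t\,dt+B_u$ satisfies
\[
 H(q|p_u)\le H(\nu|p_0)+\frac12\,E\int_0^u|\hat v_t|^2\,dt .
\]
\end{lemma}

\subsection{Log-Sobolev and transport inequalities}

A measure $\mu$ satisfies an LSI with constant $C$ if $H(q|\mu)\le\frac C2E_q|\nabla\log(dq/d\mu)|^2$ for all $q$ with a positive $C^1$ density with respect to $\mu$. We let $\CL(t)\in(0,\infty]$ be the best constant for $p_t$. These constants are subadditive under convolution (see \cite[Remark 3]{CCN}), so
\begin{equation}\label{subadd}
 \CL(u)\le\CL(t)+u-t,\qquad 0<t\le u .
\end{equation}
A measure $\mu$ satisfies Talagrand's inequality $T_2(C)$ if $\W^2(q,\mu)\le2C\,H(q|\mu)$ for all $q$. An LSI with constant $C$ implies $T_2(C)$ \cite{OV,BGL}; in particular, $\N(z,tI)$ satisfies $T_2(t)$. In turn, $T_2(C)$ implies that $\mu$ is $C$-sub-Gaussian, meaning that $E_\mu e^{y\cdot(X-E_\mu X)}\le e^{C|y|^2/2}$ for all $y$ \cite{BG}.

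\begin{lemma}\label{lem:scale}
Let $H(q|p)<\infty$. Then $H_r(q|p)$ is non-negative and non-decreasing in $r$, and it tends to $H(q|p)$ as $r\to\infty$.
\end{lemma}

\section{KL divergence evolution and bounds}\label{sec:bounds}

We read the sampler in the direction of increasing noise. Equation \eqref{fp} can be written as a heat equation with a drift,
\begin{equation}\label{heat}
 \partial_t\tp=\frac12\Delta\tp-\nabla\cdot(v\,\tp),\qquad
 v_t:=\frac{1+\gamma}{2}(\nabla\log\tp_t-s_\theta)=\frac{1+\gamma}{2}(a_t-\epsilon_t),
\end{equation}
and $\int_0^T\|v_t\|^2dt<\infty$ by Lemma \ref{lem:entropy}. The right side of \eqref{Hprime} equals $\frac12\|v_t\|^2-\frac12\|v_t-a_t\|^2$, and $v_t-a_t=\frac{\gamma-1}{\gamma+1}v_t-\epsilon_t$. By (A1),
\begin{equation}\label{lower}
 H'(t)\ge\frac12\|v_t\|^2-\frac12\big(k\|v_t\|+\|\epsilon_t\|\big)^2,
 \qquad k:=\frac{1-\kappa}{1+\kappa}.
\end{equation}

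The idea of the proof is as follows. For exact scores, \eqref{lower} says that $H$ grows by a fixed fraction of the energy of $v$. By Lemma \ref{lem:follmer}, it cannot grow by more than the energy of any other drift with the same endpoint. So the energy of $v$ cannot be concentrated near $t=0$, since it would then be much cheaper to delay the drift and spread it out. This comparison takes the place of the LSI.

\subsection{Exact score functions}\label{sec:exact}

The two propositions below hold for any score error and will be reused in Section \ref{sec:approx}. The first one carries out the delay.

\begin{proposition}\label{prop:delay}
Let $\nu$ be a probability measure, let $\W(\tp_0,\nu)<A_0<\infty$, and set $A(t)=A_0+\int_0^t\|v_s\|\,ds$. Suppose that $u\in(0,T]$ satisfies
\begin{equation}\label{record}
 \frac{A(u)}{u}\le\frac{A(t)}{t}\qquad\text{for all }t\in(0,u].
\end{equation}
Then $H(u)\le H(\nu|p_0)+A(u)^2/(2u)$.
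\end{proposition}

\begin{proof}
Adding $\eta t$ to $A(t)$ preserves \eqref{record}. We prove the claim for this modified $A$, with $\eta>0$, and then let $\eta\to0$. Thus $A'=\|v\|+\eta$, and $A^{-1}$ is Lipschitz.

Take $X$ and $B$ from Lemma \ref{lem:super}, applied to \eqref{heat}. After adding an independent uniform variable to $\mathcal F_0$, choose an $\mathcal F_0$-measurable $Y\sim\nu$ with $E|X_0-Y|^2\le A_0^2$. Put $m=A(u)/u$ and $t_0=A_0/m<u$. For $t\in[t_0,u]$, let $\psi(t)=A^{-1}(mt)$. This function is deterministic, increasing and Lipschitz, with $\psi(t_0)=0$ and $\psi(u)=u$. Condition \eqref{record} says that $\psi(t)\le t$. Hence
\[
 \hat v_t:=\begin{cases}
 (X_0-Y)/t_0, & 0\le t<t_0,\\
 \psi'(t)\,v_{\psi(t)}(X_{\psi(t)}), & t_0\le t\le u,
 \end{cases}
\]
is progressively measurable. Since $A_0/t_0=m$ and $A'(\psi)\psi'=m$, we have $E|\hat v_t|^2\le m^2$ for almost every $t$. A change of variables gives
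\[
 Y+\int_0^u\hat v_t\,dt+B_u=X_0+\int_0^uv_s(X_s)\,ds+B_u=X_u\sim\tp_u .
\]
Lemma \ref{lem:follmer} now yields $H(u)\le H(\nu|p_0)+m^2u/2$.
\end{proof}

The second proposition turns this upper bound, and a lower bound on $H'$, into polynomial decay.

\begin{proposition}\label{prop:decay}
Let $Q\ge1$, $0<\lambda<1/Q$ and $\beta=\lambda(1-Q\lambda)/(1-\lambda)$. Suppose that, for an integrable function $e\ge0$,
\begin{equation}\label{hyp}
 H'(t)\ge\frac{\|v_t\|^2}{2Q}-(1-\lambda)\,e(t)\qquad\text{for almost every }t .
\end{equation}
Then, for every $r>0$,
\[
 H_r(\tp_0|p_0)\le\Big(\frac{r}{r+T}\Big)^{\beta}H(T)+\int_0^T\Big(\frac{r}{r+t}\Big)^{\beta}e(t)\,dt .
\]
\end{proposition}

\begin{proof}
Fix $\nu$ such that $H(\nu|p_0)$ and $\W(\tp_0,\nu)$ are finite, and let $A$ be as in Proposition \ref{prop:delay}.

\medskip\noindent\textbf{1) Removing condition \eqref{record}.}
Let
\[
 m(u)=\min_{0<t\le u}\frac{A(t)}{t},\qquad \bar A(u)=u\,m(u),\qquad \bar A(0)=A_0 .
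\]
Then $A_0\le\bar A\le A$, and for $u>0$ condition \eqref{record} holds exactly when $\bar A(u)=A(u)$. As a running minimum of a locally absolutely continuous function, $m$ is locally absolutely continuous on $(0,T]$. We have $\bar A'=A'$ almost everywhere on the contact set $\{\bar A=A\}$. The complement is a countable union of intervals, on each of which $m$ is constant and $\bar A'=m$. So $\bar A$ is non-decreasing and continuous at $0$, and hence absolutely continuous on $[0,T]$.

The left endpoint $u_1$ of each such interval is a contact point, and $u_1>0$ because $m(u)\ge A_0/u$. For $u$ in the closure of the interval,
\[
 m\,(u-u_1)=\bar A(u)-A(u_1)\le\int_{u_1}^uA'.
\]
The Cauchy-Schwarz inequality then gives $\int_{u_1}^u(\bar A')^2\le\int_{u_1}^u(A')^2$. Summing over the intervals, we get $\int_0^u(\bar A')^2\le\int_0^u\|v_t\|^2dt$ for every $u$. Define
\[
 G(u)=H(0)-H(\nu|p_0)+\int_0^u\Big(\frac{(\bar A')^2}{2Q}-(1-\lambda)e\Big)dt .
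\]
By \eqref{hyp} and Lemma \ref{lem:entropy}, $G(u)\le H(u)-H(\nu|p_0)$. We claim that
\begin{equation}\label{Gbound}
 G(u)\le\frac{\bar A(u)^2}{2u}\qquad\text{for all }u\in(0,T].
\end{equation}
At contact points this follows from Proposition \ref{prop:delay}. On each remaining interval it holds at the left endpoint, and it persists because $G'\le m^2/2=(\bar A^2/2u)'$ there.

\medskip\noindent\textbf{2) A Lyapunov function.}
Let $\rho(u)=\max\{r+Qu,\ u/\lambda\}$. The two branches meet at $u_0=r\lambda/(1-Q\lambda)$. Set $\Psi=G-\bar A^2/(2\rho)$. Completing the square in $\bar A'$, we obtain
\[
 \Psi'+(1-\lambda)e=\frac{(\bar A')^2}{2Q}-\frac{\bar A\bar A'}{\rho}+\frac{\rho'\bar A^2}{2\rho^2}
 \ge(\rho'-Q)\frac{\bar A^2}{2\rho^2}.
\]
For $u<u_0$ the right side vanishes. For $u>u_0$ it equals $\frac\beta u(1-\lambda)\frac{\bar A^2}{2u}$, which is at least $\frac\beta u\Psi$ by \eqref{Gbound}. With $\omega(u)=\min\{1,u_0/u\}^\beta$, it follows that $(\omega\Psi)'\ge-(1-\lambda)\omega e$ almost everywhere.

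Let $\Omega(u)=\omega(u)\,(1-u/\rho(u))$. Since $u/\rho\le\lambda$, we have $(1-\lambda)\omega\le\Omega$. By \eqref{Gbound}, we also have $\omega(T)\Psi(T)\le\Omega(T)G(T)\le\Omega(T)H(T)$. Integrating over $[0,T]$ therefore gives
\begin{equation}\label{almost}
 H(0)-H(\nu|p_0)-\frac{A_0^2}{2r}=\Psi(0)\le\Omega(T)H(T)+\int_0^T\Omega\,e\,dt .
\end{equation}

\medskip\noindent\textbf{3) The weight.}
For $u>u_0$ we have $-\Omega'/\Omega=\beta/u\ge\beta/(r+u)$. For $u<u_0$,
\[
 -(r+u)\frac{\Omega'}{\Omega}=\frac{r+u}{r+Qu}\cdot\frac{r}{r+(Q-1)u}.
\]
Both factors are non-increasing in $u$. At $u_0$, where $u_0/\rho=\lambda$ and $r/\rho=1-Q\lambda$, their product is at least $\lambda(1-Q\lambda)/(1-\lambda)=\beta$. Since $\Omega$ is continuous and $\Omega(0)=1$, we conclude that $\Omega(u)\le(r/(r+u))^\beta$ for all $u$. Insert this in \eqref{almost}, let $A_0\downarrow\W(\tp_0,\nu)$, and take the supremum over $\nu$.
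\end{proof}

\begin{theorem}\label{thm:exact}
Assume (A1)--(A3) and $\epsilon\equiv0$. For every data distribution $p_0$ and every $r>0$,
\begin{equation}\label{exact}
 H_r(\tp_0|p_0)\le\Big(\frac{r}{r+T}\Big)^{\kappa}H(\tp_T|p_T).
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $\kappa<1$, so that $0<k<1$. By \eqref{lower}, Proposition \ref{prop:decay} applies with $e=0$, $Q=1/(1-k^2)$ and $\lambda=1-k$. These values give $\beta=(1-k)/(1+k)=\kappa$. If $\kappa=1$, apply the result with smaller values of $\kappa$ and pass to the limit.
\end{proof}

\subsection{Approximate score functions}\label{sec:approx}

A score error only changes the choice of $Q$ and $\lambda$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and let $0<\delta<\kappa$. For every data distribution $p_0$ and every $r>0$,
\begin{equation}\label{main}
 H_r(\tp_0|p_0)\le\mathcal B(r):=\Big(\frac{r}{r+T}\Big)^{\kappa-\delta}H(\tp_T|p_T)
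 +\frac{(1+\kappa)^2}{8\delta}\int_0^T\Big(\frac{r}{r+t}\Big)^{\kappa-\delta}\|\epsilon_t\|^2\,dt .
\end{equation}
Equivalently, for every probability measure $\nu$,
\begin{equation}\label{main2}
 H(\tp_0|p_0)\le H(\nu|p_0)+\frac{\W^2(\tp_0,\nu)}{2r}+\mathcal B(r).
\end{equation}
\end{theorem}

\begin{proof}
Put $N=(1+\kappa)/2$, so that $\kappa=2N-1$ and $k=(1-N)/N$. Choose
\[
 \lambda=\frac{\kappa-\delta}{N},\qquad Q=\frac{N-\delta}{\lambda},\qquad e(t)=\frac{N^2}{2\delta}\|\epsilon_t\|^2 .
\]
Then $1-Q\lambda=1-N+\delta=N(1-\lambda)>0$, and so $\beta=N\lambda=\kappa-\delta$. Also,
\[
 1-\frac1Q=\frac{(1-N)(1-N+\delta)}{N(N-\delta)}\ge0 .
\]
If $N<1$, apply $(kx+y)^2\le(1+\eta)k^2x^2+(1+\eta^{-1})y^2$ with $\eta=\delta/[(1-N)(N-\delta)]$. Since $\delta+(1-N)(N-\delta)=N(1-N+\delta)$, this reads
\[
 (kx+y)^2\le\Big(1-\frac1Q\Big)x^2+(1-\lambda)\frac{N^2}{\delta}\,y^2 .
\]
If $N=1$, both sides equal $y^2$. In either case \eqref{lower} implies \eqref{hyp}, and Proposition \ref{prop:decay} gives \eqref{main}.
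\end{proof}

At high noise levels an LSI may give a better rate than \eqref{main}. The two estimates combine without loss.

\begin{corollary}\label{cor:cap}
Let $0<\delta<\gamma$ be constants and let $r\in(0,\infty]$. Then
\[
 H_r(\tp_0|p_0)\le e^{-\int_0^T\alpha_r}H(\tp_T|p_T)
 +\frac{(1+\gamma)^2}{8\delta}\int_0^T\|\epsilon_t\|^2\,e^{-\int_0^t\alpha_r}\,dt,
\]
where
\[
 \alpha_r(t)=\frac{\gamma-\delta}{\min\{\CL(t),\ \max(1,\gamma^2)(r+t)\}} .
\]
\end{corollary}

\begin{proof}
By \eqref{subadd}, there is $S\in[0,T]$ such that the minimum equals its second argument on $(0,S)$ and its first on $(S,T)$. If $r=\infty$, take $S=0$. On $(S,T)$ we argue as in \cite{SRV}: by \eqref{Hprime}, Young's inequality and the LSI,
\[
 H'\ge\frac{\gamma-\delta}{2}\|a_t\|^2-\frac{(1+\gamma)^2}{8\delta}\|\epsilon_t\|^2
 \ge\alpha_rH-\frac{(1+\gamma)^2}{8\delta}\|\epsilon_t\|^2 .
\]
Gr\"onwall's inequality then bounds $H(S)$. If $S=0$ we are done, because $H_r\le H$.

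Otherwise, apply Theorem \ref{thm:main} with horizon $S$, with $\kappa=\min(\gamma,1/\gamma)$, and with $\delta'=\delta/\max(1,\gamma^2)$ in place of $\delta$. These choices satisfy
\[
 \kappa-\delta'=\frac{\gamma-\delta}{\max(1,\gamma^2)},\qquad
 \frac{(1+\kappa)^2}{8\delta'}=\frac{(1+\gamma)^2}{8\delta}.
\]
Substituting the bound on $H(S)$ completes the proof.
\end{proof}

\begin{remark}
A variable $\gamma$ can be handled in the same way, by using \eqref{old} above any level $S$ and Theorem \ref{thm:main} below it. The exponent $\kappa$ then depends only on the range of $\gamma$ on $(0,S)$.
\end{remark}

\subsection{Bounds for the full divergence}\label{sec:full}

Each choice of $\nu$ in \eqref{main2} bounds $H(\tp_0|p_0)$. For instance, $\nu=p_0$ converts any Wasserstein guarantee for the sampler into a KL guarantee.

For multimodal data we take $\nu$ to be a reweighting of the modes. Suppose that $p_0=\int\mu_z\,w(dz)$, and let $h=d\tp_0/dp_0$. The weights produced by the sampler are $\tilde w(dz)=(\int h\,d\mu_z)\,w(dz)$. This is the law of a label drawn from the posterior of $z$ given a generated sample.

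\begin{corollary}\label{cor:mixture}
If every $\mu_z$ satisfies $T_2(C)$ with $C>0$, then
\[
 H(\tp_0|p_0)\le H(\tilde w|w)+4\,\mathcal B(C).
\]
\end{corollary}

\begin{proof}
Let $\tilde\mu_z=h\mu_z/\int h\,d\mu_z$, so that $\tp_0=\int\tilde\mu_z\,\tilde w(dz)$. By the chain rule,
\[
 H(\tp_0|p_0)=H(\tilde w|w)+H_{\rm in},\qquad H_{\rm in}:=\int H(\tilde\mu_z|\mu_z)\,\tilde w(dz).
\]
Take $\nu=\int\mu_z\,\tilde w(dz)$. Data processing and the convexity of $\W^2$ give
\begin{equation}\label{nu}
 H(\nu|p_0)\le H(\tilde w|w),\qquad \W^2(\tp_0,\nu)\le2C\,H_{\rm in}.
\end{equation}
With $r=2C$, \eqref{main2} yields $H_{\rm in}\le\frac12H_{\rm in}+\mathcal B(2C)$. Finally, $\mathcal B(2C)\le2\mathcal B(C)$.
\end{proof}

For constant $\gamma\le1$ and $\kappa=\gamma$, the quantity $\mathcal B(C)$ is exactly the right side of \eqref{old} for a single Gaussian of variance $C$. The number and the positions of the components play no role in it.

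The next bound concerns data of low intrinsic dimension.

\begin{corollary}\label{cor:dimension}
Let $0<t<T$, and suppose that every ball of radius $\sqrt t$ centered in the support of $p_0$ has $p_0$-mass at least $\pi_t>0$. Then
\[
 H(\tp_t|p_t)\le2\log\frac1{\pi_t}+\frac12
 +8\Big(\frac tT\Big)^{\kappa-\delta}H(\tp_T|p_T)
 +\frac{(1+\kappa)^2}{\delta}\int_t^T\Big(\frac tu\Big)^{\kappa-\delta}\|\epsilon_u\|^2\,du .
\]
\end{corollary}

\begin{proof}
Treat $p_t=\int\N(z,tI)\,p_0(dz)$ as the data, with horizon $T-t$, and define $\tilde w$ and $\mathcal B$ accordingly. Let $\hat w$ be obtained from $\tilde w$ by replacing each $z$ with a sample of $p_0$ conditioned on the ball of radius $\sqrt t$ around $z$. Then $d\hat w/dp_0\le1/\pi_t$ and $\W(\tilde w,\hat w)\le\sqrt t$.

For $\nu=\hat w*\N(0,tI)$ we get $H(\nu|p_t)\le\log(1/\pi_t)$. By \eqref{nu} and the triangle inequality, $\W^2(\tp_t,\nu)\le4tH(t)+2t$. Now use \eqref{main2} with $r=4t$, together with $\mathcal B(4t)\le4\mathcal B(t)$.
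\end{proof}

If $\pi_t\ge(\sqrt t/R)^d$, the additive term is at most $d\log(R^2/t)+\frac12$, whatever the ambient dimension. Down to this floor, the decay takes place at all noise levels.

For finite mixtures the weights can also be controlled, and then no floor remains.

\begin{corollary}\label{cor:windows}
Let $p_0=\sum_{i=1}^Mw_i\mu_i$, with $M\ge2$ and $w_i>0$, where the $\mu_i$ satisfy $T_2(C)$ and have affinely independent means $m_i$. Let $\bar m=\sum_iw_im_i$ and $R=\max_i|m_i-\bar m|$, and let $\sigma_*^2$ be the smallest nonzero eigenvalue of $\Sigma=\sum_iw_i(m_i-\bar m)(m_i-\bar m)^\top$. If $0<C\le R^2\le T$, then
\[
 H(\tp_0|p_0)\le K\frac{R^2}{\sigma_*^2}\bigg[H(\tp_{R^2}|p_{R^2})
 +\int_0^{R^2}\bigg(\Big(\frac{C}{C+t}\Big)^{\kappa-\delta}+\Big(\frac{t}{R^2}\Big)^{1-\delta}\bigg)\|\epsilon_t\|^2\,dt\bigg],
\]
where $K$ depends only on $\kappa$ and $\delta$.
\end{corollary}

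\begin{proof}
Put $S=R^2$. Corollary \ref{cor:mixture}, with horizon $S$, bounds $H_{\rm in}$ by a constant times the bracket. It remains to bound $H(\tilde w|w)$.

Let $P$ be the matrix with columns $\sqrt{w_i}(m_i-\bar m)$. Then $PP^\top=\Sigma$, and by affine independence the kernel of $P$ is spanned by $(\sqrt{w_i})_i$. The vector $y_i=(\tilde w_i-w_i)/\sqrt{w_i}$ is orthogonal to this kernel. With $\nu=\sum_i\tilde w_i\mu_i$, we obtain
\[
 H(\tilde w|w)\le|y|^2\le\frac{|Py|^2}{\sigma_*^2}=\frac{|E_\nu X-\bar m|^2}{\sigma_*^2}.
\]
We compare the means of $\nu$, $\tp_0$, $\tp_S$ and $p_S$ in turn. The first difference is bounded by \eqref{nu}, and the second by Lemma \ref{lem:super}. For the third, Hoeffding's lemma shows that $p_S$ is $(R^2+C+S)$-sub-Gaussian, and we apply the Donsker-Varadhan inequality to linear functions. The result is
\[
 |E_\nu X-\bar m|\le\sqrt{2CH_{\rm in}}+\int_0^S\|v_t\|\,dt+\sqrt{6R^2H(S)} .
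\]
With $Q$ and $e$ from the proof of Theorem \ref{thm:main}, \eqref{hyp} and $H\ge0$ give $\int_u^S\|v_t\|^2dt\le2Q\,(H(S)+\int_u^Se)$ for $0<u<S$. Integrate this against $d\phi(u)$, where $\phi(u)=(u/S)^{1-\delta}$, and use the Cauchy-Schwarz inequality:
\[
 \Big(\int_0^S\|v_t\|\,dt\Big)^2\le\frac S\delta\int_0^S\phi\,\|v_t\|^2dt
 \le\frac{2QS}{\delta}\Big(H(S)+\int_0^S\phi\,e\,dt\Big).
\]
Since $C\le R^2$ and $\sigma_*\le R$, the claim follows.
\end{proof}

\begin{remark}
For two components of equal weight, $\sigma_*=R$. Here $\CL(t)\ge R^2$, so for constant $\gamma$ the discount factor in \eqref{old} is at least $e^{-\gamma}$ on all of $[0,R^2]$. In Corollary \ref{cor:windows}, the weight is small throughout the range $C\ll t\ll R^2$. Errors made in this range come too late to move much mass between the modes, and early enough to be corrected within each mode. The term $H(\tp_{R^2}|p_{R^2})$ can be bounded by \eqref{old}.
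\end{remark}

\section{Analytical examples}\label{sec:examples}

Two one-dimensional examples show that the exponent cannot be improved.

\begin{theorem}\label{thm:sharp}
Let $\gamma>0$ be constant, let $\kappa=\min(\gamma,1/\gamma)$, and let $r,T>0$. For exact scores,
\[
 \frac14\Big(\frac r{r+T}\Big)^{\kappa}\le\sup\frac{H_r(\tp_0|p_0)}{H(\tp_T|p_T)}\le\Big(\frac r{r+T}\Big)^{\kappa},
\]
where the supremum is over data distributions on $\R$ and Gaussian priors with $0<H(\tp_T|p_T)<\infty$. If $\gamma\le1$, then for each $\delta\in(0,\gamma)$ there is also an example with nonzero score error in which $H_r(\tp_0|p_0)\ge\frac12\mathcal B(r)$.
\end{theorem}

The upper bound is Theorem \ref{thm:exact}. The next two subsections prove the lower bounds.

\subsection{The case \texorpdfstring{$\gamma\le1$}{gamma at most 1}}

We use Gaussian data, as in \cite[Section 5]{SRV}. Let $p_0=\N(0,r)$ and $0\le\delta<\gamma$, and put
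\[
 M_t=(r+t)^{(1+\gamma)/2-\delta},\qquad \epsilon_t(x)=\frac{2\delta}{1+\gamma}\,\frac{M_t}{r+t}.
\]
Then $\tp_t=\N(M_t,r+t)$ solves \eqref{fp}, and $H(t)=\frac12(r+t)^{\gamma-2\delta}$. Taking $\nu=\N(M_0/2,r)$ in \eqref{Hr} gives $H_r(\tp_0|p_0)\ge\frac12H(0)$.

For $\delta=0$ the score is exact and $H(0)=(r/(r+T))^\gamma H(T)$, which proves the lower bound. For $\delta>0$,
\[
 H'(t)=\frac{\gamma-\delta}{r+t}H(t)-\frac{(1+\gamma)^2}{8\delta}\|\epsilon_t\|^2 .
\]
Integrating gives $H(0)=\mathcal B(r)$, which proves the last claim of the theorem.

\subsection{The case \texorpdfstring{$\gamma>1$}{gamma greater than 1}}

Here the data density has a cusp, and the sampler slides towards it along an ever steeper slope. By Brownian scaling, the supremum depends only on $T/r$. So we fix $S>1$, run the sampler from level $S$ to level $1$, and regard $p_1$ as the data, with $T=S-1$ and $r=2$.

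\medskip\noindent\textbf{1) The potential.}
Fix $\ell\in(1/\gamma,1)$ and set
\[
 b=\frac{1+\ell}2,\qquad q=\frac\ell b\in(0,1),\qquad c=\frac{\gamma-\ell}{1+\gamma}\in(0,1),\qquad
 U(z)=\frac{1-c}{q}\,c^{1-q}z^q .
\]
The function $f(z)=U(z)+\frac12(1-z)^2$, for $z\ge0$, satisfies $f'(c)=0$ and
\[
 f(c)=\frac{\gamma(1+\ell)^2}{2\ell(1+\gamma)^2}<\frac12=f(0).
\]
The inequality holds because $(1+\ell)^2/\ell$ decreases on $(0,1)$ and equals $(1+\gamma)^2/\gamma$ at $\ell=1/\gamma$. The derivative $f'$ is strictly convex and tends to $+\infty$ at $0$ and at $\infty$, so it has at most two zeros. Since $f$ increases up to the first zero, $c$ is the second. Hence $c$ is the unique global minimizer of $f$, and $f''(c)>0$.

Let $F(z;\xi,t)=U(z)+(\xi-z)^2/2t$ and $V(\xi,t)=\min_{0\le z\le S}F(z;\xi,t)$. We have $F(t^bz;t^b,t)=t^\ell f(z)$. So, along the curve $\xi=t^b$, $1\le t\le S$, the minimizer is $ct^b$, it is interior and non-degenerate, and $V(t^b,t)=t^\ell f(c)$. By compactness and the implicit function theorem, the minimizer $D(\xi,t)$ is unique and Lipschitz on a compact neighborhood $\mathcal K$ of this curve.

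\medskip\noindent\textbf{2) The sampler.}
For large $L$, let $p_0$ be the law of $\sqrt L\,Z$, where $Z$ has density proportional to $e^{-LU}$ on $[0,S]$. Take the prior $\tp_S=\N(\sqrt L\,S^b,S)$. The exact score is smooth and Lipschitz for $t\in[1,S]$, so (A2) holds. The rescaled sampler $\xi=\tilde X/\sqrt L$ solves
\[
 d\xi_\tau=\frac{1+\gamma}{2t}\big(D_L(\xi_\tau,t)-\xi_\tau\big)\,d\tau+\sqrt{\gamma/L}\,dW_\tau,\qquad t=S-\tau,
\]
where $D_L(\xi,t)$ is the mean of the density proportional to $e^{-LF(\cdot;\xi,t)}$ on $[0,S]$. By Laplace's method, as $L\to\infty$, $D_L\to D$ uniformly on $\mathcal K$, and
\begin{equation}\label{laplace}
 -\frac1L\log p_t(\sqrt L\,\xi)\to V(\xi,t)\qquad\text{locally uniformly in }\xi .
\end{equation}
The curve $\xi=t^b$ solves the limiting equation $d\xi/dt=\frac{1+\gamma}{2t}(\xi-D)$, because $\frac{1+\gamma}{2}(1-c)=b$. Gr\"onwall's inequality, applied up to the exit time from $\mathcal K$, shows that $\xi_{S-1}\to1$ in probability. Since $0\le D_L\le S$, the fourth moments of $\xi_{S-1}$ are bounded uniformly in $L\ge1$, so the convergence also holds in $L^2$.

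\medskip\noindent\textbf{3) The divergences.}
Since $Z\to0$ in $L^2$, we get $\W^2(\tp_1,p_1)/L\to1$. The left side of \eqref{laplace} is bounded in absolute value by a constant times $1+\xi^2$, and the differential entropy of $\tp_S$ does not depend on $L$. Hence
\[
 \frac1LH(\tp_S|p_S)\to V(S^b,S)=S^\ell f(c).
\]
Next, apply $H(\tp_1|p_1)\ge\tp_1(E)\log(1/p_1(E))-\log2$ to $E=\sqrt L\,[1-\eta,1+\eta]$. Using \eqref{laplace} and then letting $\eta\to0$, we obtain $\liminf H(\tp_1|p_1)/L\ge V(1,1)=f(c)$. Taking $\nu=p_1$ in \eqref{Hr} now gives
\[
 \liminf_{L\to\infty}\frac{H_2(\tp_1|p_1)}{H(\tp_S|p_S)}\ge\Big(1-\frac1{4f(c)}\Big)S^{-\ell}.
\]
As $\ell\downarrow1/\gamma$, we have $f(c)\to\frac12$, and the right side tends to
\[
 \frac12S^{-1/\gamma}\ge\frac14\Big(\frac2{S+1}\Big)^{1/\gamma}=\frac14\Big(\frac r{r+T}\Big)^{\kappa}.
\]
This completes the proof of Theorem \ref{thm:sharp}. \qed

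\begin{remark}
The example does not say that a larger $\gamma$ increases the full divergence. It shows that, for $\gamma>1$, the sampler can keep turning large-scale error into small-scale error as the noise decreases.
\end{remark}

\section{Conclusions}

The correction of errors by a stochastic sampler does not depend on a log-Sobolev inequality. For every data distribution, the KL divergence at scale $r$ forgets the prior error, and the score errors made at noise levels above $r$, at a polynomial rate with dimension-free constants (Theorems \ref{thm:exact} and \ref{thm:main}). The optimal exponent is $\min(\gamma,1/\gamma)$ (Theorem \ref{thm:sharp}). The geometry of the data is needed only for the error at larger scales, and for mixtures with affinely independent means that part can be controlled as well (Corollary \ref{cor:windows}).

Our exponent depends on a variable $\gamma(t)$ only through its range, and we do not determine the sharp dependence on the whole profile. We also do not treat discretization or the opposite divergence $H(p_0|\tp_0)$.

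\appendix

\section{Additional proofs}\label{app}

\subsection{Section 2}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
We use a truncation argument of the kind found in \cite{BRS}.

First, the exact score has at most linear growth, whatever the data. Let $Z$ have the posterior law of the data point given the noisy observation $x$, so that $t\nabla\log p_t(x)=E[Z-x]$. Choose $K$ with $p_0(|z|\le K)\ge\frac12$. By Jensen's inequality,
\[
 e^{t|\nabla\log p_t(x)|^2/2}\le E\,e^{|Z-x|^2/2t}=\frac{(2\pi t)^{-n/2}}{p_t(x)}\le2e^{(|x|+K)^2/2t}.
\]
Thus $b:=\frac{1+\gamma}2\nabla\log p_t$ is $O(1+|x|)$, locally uniformly for $t\in(0,T]$. With $\zeta=\frac{1+\gamma}2\epsilon$, the two densities satisfy
\[
 \partial_tp=\nabla\cdot(bp)-\frac\gamma2\Delta p,\qquad
 \partial_t\tp=\nabla\cdot((b+\zeta)\tp)-\frac\gamma2\Delta\tp .
\]

Take $\eta_j\in C_c((0,\infty))$ with $0\le\eta_j\uparrow1$. Define $\Theta_j$ by $\Theta_j''(y)=\eta_j(y)/y$ and $\Theta_j(1)=\Theta_j'(1)=0$. Then $0\le\Theta_j(y)\uparrow y\log y-y+1$, and both $\Theta_j'$ and $\Theta_j-y\Theta_j'$ are bounded. Let $h=\tp/p$ and $F_j=p\,\Theta_j(h)$. As a function of $(p,\tp)$, $F_j$ is Lipschitz and homogeneous of degree one. Hence $F_j\le C_j(p+\tp)$, and $t\mapsto\int F_j\,dx$ is continuous on $(0,T]$. The chain rule gives
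\[
 \partial_tF_j=\nabla\cdot\big(bF_j+\Theta_j'(h)\,\zeta\,\tp\big)-\frac\gamma2\Delta F_j
 +\eta_j(h)\Big(\frac\gamma2\Big|a-\frac\zeta\gamma\Big|^2-\frac{|\zeta|^2}{2\gamma}\Big)\tp .
\]

Integrate this over a compact time interval $[t,u]\subset(0,T)$ containing no exceptional time, against $\chi_R=\chi(\cdot/R)$. Here $\chi$ is a smooth, radially non-increasing, compactly supported cutoff equal to $1$ on the unit ball. For $R\ge1$,
\[
 (1+|x|)|\nabla\chi_R|+|\Delta\chi_R|\le C\,\mathbf 1_{\{|x|\ge R\}} .
\]
By the growth bound on $b$ and by (A3), the divergence and Laplacian terms vanish as $R\to\infty$. Using monotone convergence for the square and dominated convergence for $|\zeta|^2$, we obtain
\[
 \int F_j(x,t)\,dx+\int_t^u\!\!\int\eta_j(h)\frac\gamma2\Big|a-\frac\zeta\gamma\Big|^2\tp
 =\int F_j(x,u)\,dx+\int_t^u\!\!\int\eta_j(h)\frac{|\zeta|^2}{2\gamma}\,\tp .
\]
By continuity and additivity, this holds for all $0<t<u\le T$. Letting $j\to\infty$, monotone convergence yields
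\[
 H(t)+\int_t^u\frac\gamma2\Big\|a_s-\frac{\zeta_s}\gamma\Big\|^2ds=H(u)+\int_t^u\frac{\|\zeta_s\|^2}{2\gamma}\,ds .
\]
For $u=T$, the right side is bounded uniformly in $t$, by (A1) and (A3). So $H$ is bounded on $(0,T]$ and $\int_0^T\|a_t\|^2dt<\infty$. Expanding the square gives \eqref{Hprime}. Finally, $H(0)\le H(0+)$ by the joint weak lower semicontinuity of the KL divergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scale}]
Taking $\nu=q$ shows that $H_r\ge0$. Monotonicity in $r$ and the bound $H_r\le H$ are immediate from \eqref{Hr}.

For the limit, let $E_K=\{|x|\le K\}$ with $K$ large. Let $\nu_K$ agree with $q$ outside $E_K$ and with $\frac{q(E_K)}{p(E_K)}\,p$ inside it. Then $\W(q,\nu_K)\le2K$, so $\liminf_{r\to\infty}H_r(q|p)\ge H(q|p)-H(\nu_K|p)$. It remains to note that
\[
 H(\nu_K|p)=q(E_K)\log\frac{q(E_K)}{p(E_K)}+\int_{E_K^c}\log\frac{dq}{dp}\,dq\to0
 \qquad\text{as }K\to\infty. \qedhere
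\]
\end{proof}

\end{document}
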